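\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{condition}{Condition}

\newcommand{\bY}{\mathbf{Y}}
\newcommand{\ep}{\mathsf{E}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\ii}{\mathrm{i}}

\title{A short proof of the Gaussian limit in sequential\\ change-point detection by nearest neighbors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the sliding-window nearest neighbor statistics of \citet{chen2016} are asymptotically jointly Gaussian. The proof deletes one observation at a time and combines a counting bound with the Efron--Stein inequality. It applies to multivariate and non-Euclidean data under the original condition of bounded in-degrees, and it gives an error of order $L^{-1/2}$ for windows of length $L$. A limiting Gaussian random field always exists along subsequences. It exists along the full sequence exactly when the correlations converge, which we verify for every density on $\mathbb{R}^d$. An example shows that this proviso, absent from the original statement, cannot be dropped.
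\end{abstract}

\section{Introduction}

A sequential change-point procedure watches a stream of observations and raises an alarm when their distribution appears to have changed. When the observations are long vectors, networks or images, a likelihood is seldom available, but a distance often is. \citet{chen2016} proposed a procedure that needs only a distance. It builds the $k$-nearest neighbor graph ($k$-NN) on the latest $L$ observations and stops when too few edges join the earlier part of this window to the later part.

Setting the alarm threshold requires the joint null distribution of these edge counts over different windows and split points. The main limit theorem of \citet[Theorem 4.2]{chen2016} says that, if the in-degrees are bounded, the standardized counts converge to a Gaussian random field in finite-dimensional distributions. Its proof, in the spirit of the offline analysis of \citet{chenzhang}, replaces the edge indicators by an auxiliary array with weaker dependence. It applies Stein's method to an enlarged vector of statistics and then conditions on the out-degrees to return to the graph. \citet{chuchen} took the same route for related statistics.

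There are also general central limit theorems for nearest neighbor functionals. \citet{py2001} used martingale differences for uniform and Poisson points. \citet{chatterjee} developed a version of Stein's method for functions of independent variables and applied it to sums of nearest neighbor scores in $\mathbb{R}^d$. These nearest neighbor results concern a single graph on Euclidean data, whereas we have several overlapping graphs on a general space. \citet{mp} derived from Chatterjee's method a convenient bound for functions whose mixed second differences are all small. For edge counts, however, these differences can be as large as the first differences.

In this paper, we use the fact that very few of the second differences are nonzero. Deleting one observation alters the effects of deleting the others by a bounded \emph{total} amount. This property survives linear combinations, so overlapping windows need no special treatment, and it implies asymptotic normality by a brief direct calculation.

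The original statement needs one correction. Bounded in-degrees make the counts asymptotically Gaussian, but they do not make the correlations between overlapping windows converge. We therefore prove the theorem in general under the necessary hypothesis that these correlations converge, and we verify that hypothesis for multivariate data with a density.

Section \ref{sec:review} recalls the statistic. Section \ref{sec:results} states the results and explains the argument, and Section \ref{sec:discussion} discusses its sources and scope. The proofs are in Appendix \ref{app:proofs}. Appendix \ref{app:example} contains the counterexample, which the proof of the theorem does not use.

\section{A brief review of the sliding-window statistic on $k$-NN}
\label{sec:review}

Let $\bY_1,\bY_2,\dots$ be independent with common distribution $F_0$ on a space with a measurable distance, and fix $k\ge1$. As in \citet{chen2016}, the observations are almost surely distinct and have no ties in their neighbor rankings. For a finite index set $I$, the $k$-NN on $I$ has an edge from $a\in I$ to each of the $k$ other indices in $I$ whose observations are closest to $\bY_a$. If $|I|\le k$, every index points to all the others.

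Given a split point $t$, let $h_a(I)$ be the number of edges leaving $a$ that have exactly one endpoint greater than $t$, with $h_a(I)=0$ for $a\notin I$. Then
$$S_t(I)=\sum_a h_a(I)$$
is the number of edges that cross the split. For the window $n_L=\{n-L+1,\dots,n\}$, the statistic in \citet[Appendix A.1]{chen2016} is $R_L(t,n)=2S_t(n_L)$. The factor $2$ disappears on standardizing. For $z=(v,w)$ in $\mathcal D=\{(v,w):0<w-1<v<w<\infty\}$, take $t=[vL]$ and $n=[wL]$, where $[\cdot]$ is the integer part, and write
$$S_L(z)=S_t(n_L),\qquad Z_L(z)=-\frac{S_L(z)-\ep S_L(z)}{\sqrt{\Var\, S_L(z)}},\qquad \rho_L(z,z')=\Cov(Z_L(z),Z_L(z')).$$
Thus $Z_L(z)$ is the variable $Z_L([vL],[wL])$ of that paper.

\section{Asymptotic results}
\label{sec:results}

We work under Condition 1 of \citet{chen2016}.

\begin{condition}\label{cond}
There is a constant $C<\infty$ such that, almost surely, for every $n$ all in-degrees of the $k$-NN on $\{1,\dots,n\}$ are at most $C$.
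\end{condition}

By exchangeability, the same bound holds almost surely for all finite index sets.

\begin{theorem}\label{thm:main}
Assume Condition \ref{cond}, and let $L\to\infty$.
\begin{enumerate}
\item[(i)] For any fixed $z_1,\dots,z_J\in\mathcal D$ and $b_1,\dots,b_J\in\mathbb R$,
\begin{equation}\label{eq:main}
\ep\exp\Big(\ii\sum_j b_jZ_L(z_j)\Big)=\exp\Big(-\frac12\sum_{j,l}b_jb_l\,\rho_L(z_j,z_l)\Big)+O(L^{-1/2}).
\end{equation}
Hence the finite-dimensional distributions of $\{Z_L(z):z\in\mathcal D\}$ converge to those of a Gaussian random field if and only if $\rho_L$ converges pointwise.
\item[(ii)] Every sequence of window lengths tending to infinity has a subsequence along which this convergence holds.
\item[(iii)] If $F_0$ has a density on $\mathbb R^d$ and the distance comes from a norm, the convergence holds along the full sequence, and the limit does not depend on the density.
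\end{enumerate}
\end{theorem}

Besides Condition \ref{cond}, \citet{chen2016} uses the convergence of the frequencies of mutual and shared neighbors. Summed over ranks up to $k$, these frequencies are
$$\hat p_L=\frac1L\#\{(i,j):i\to j,\ j\to i\},\qquad \hat q_L=\frac1L\#\{(i,j,l):j\ne l,\ j\to i,\ l\to i\},$$
where the arrows are edges of the $k$-NN on a window. Their convergence is quoted from \citet{henze}, whose setting is an almost everywhere continuous density on $\mathbb R^d$. Part (iii) covers that setting. In general, even assuming these limits does not remove the proviso in part (i).

\begin{proposition}\label{prop:example}
For $k=1$, there is a continuous distribution $F_0$ on $\mathbb R$ such that Condition \ref{cond} holds and $(\hat p_L,\hat q_L)\to(2/3,1/2)$ in probability, yet $(Z_L(z),Z_L(z'))$ has no limit in distribution for some $z,z'\in\mathcal D$.
\end{proposition}

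The difficulty in Theorem \ref{thm:main} is that all edge indicators depend on one another. We avoid their joint law by treating the count as a function of the independent observations. For a function $H$ of index sets, let
$$\nabla_iH(I)=H(I)-H(I\setminus\{i\})$$
be the effect of deleting observation $i$. These operators commute, and $\nabla_l\nabla_l=\nabla_l$.

\begin{lemma}\label{lem:delete}
Let $M=2k(k+2)(4C+1)$. Under Condition \ref{cond}, almost surely, for all $t$, $l$ and finite $I$,
$$\sum_i|\nabla_i\nabla_lS_t(I)|\le M.$$
In particular, the term $i=l$ gives $|\nabla_lS_t(I)|\le M$.
\end{lemma}

The next lemma turns such a bound into normality. A superscript $(l)$ means that $X_l$ has been replaced by an independent copy $X_l'$.

\begin{lemma}\label{lem:clt}
Let $W,G_1,\dots,G_N$ be bounded measurable functions of independent variables $X_1,\dots,X_N$ such that $W-G_i$ does not depend on $X_i$. Suppose that, almost surely,
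$$\max_i|G_i|\le K,\qquad \max_l\sum_i|G_i-G_i^{(l)}|\le K.$$
Then
$$\big|\ep e^{\ii(W-\ep W)}-e^{-\Var(W)/2}\big|\le 2\sqrt N K^2+NK^3.$$
\end{lemma}

Finally, we need the order of the variance.

\begin{lemma}\label{lem:var}
Under Condition \ref{cond}, for $z=(v,w)\in\mathcal D$ and $u=w-v$,
$$4ku^2(1-u)^2-o(1)\le \Var(S_L(z))/L\le M^2.$$
\end{lemma}

By Lemmas \ref{lem:delete} and \ref{lem:var}, every linear combination of the $Z_L(z_j)$ satisfies Lemma \ref{lem:clt} with $N=O(L)$ and $K=O(L^{-1/2})$. This gives \eqref{eq:main}. Parts (ii) and (iii) concern only second moments. The details are in Appendix \ref{app:proofs}.

\section{Discussion}
\label{sec:discussion}

\subsection{Relation to earlier arguments}

Part (i) is the counterpart of Appendix A.1 of \citet{chen2016}, which argues for joint normality at two points and does not address the convergence of $\rho_L$. That argument needs the existence of the auxiliary array, the identification of its conditional law with that of the $k$-NN, and a passage from joint to conditional convergence. All three are used there without proof, and none arises here. We also quote no normal approximation theorem. Apart from L\'evy's continuity theorem, the only outside result in the proof of part (i) is the Efron--Stein inequality.

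Several ingredients are known. That two observations interact only through a common neighbor list appears in the proof of Theorem 3.4 of \citet{chatterjee}. The reduction of normality to the concentration of one variable $T$ is also his. Versions that take the coordinates in a fixed order are due to \citet{cr}, \citet{dh} and \citet{dung}. The first half of our proof of Lemma \ref{lem:clt} is a variant of Theorem 3.1 in the last of these, written with characteristic functions as in \citet{tikh}. Inequality \eqref{eq:garsia} is a classical martingale estimate \citep{garsia}. Our contribution is to combine it with the pathwise bound of Lemma \ref{lem:delete}, which controls $\Var(T)$ in a few lines and needs no symmetry among the observations. Part (iii) follows the local Poisson method of \citet{py2001,py2003}, with cones as in \citet{bb}.

\subsection{Scope}

The detection procedure itself standardizes $S_L(z)$ by its variance given the unordered observations in the window. The convergence statements of Theorem \ref{thm:main} hold for that version too. Indeed, the two counts on the right of \eqref{eq:condvar} change by $O(1)$ when one observation is replaced. By the Efron--Stein inequality, the conditional variance is within $O_P(\sqrt L)$ of its mean. That mean is $\Var\,S_L(z)$, because the conditional expectation of $S_L(z)$ is constant.

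We do not treat tightness or the formulas for the derivatives of the covariance \citep[Remark 4.3 and Theorem 4.4]{chen2016}, which are separate statements. We also leave open whether limits for the mutual and shared neighbor frequencies of \emph{all} ranks, including those above $k$, would force $\rho_L$ to converge.

\section{Conclusion}

Joint asymptotic normality of the sliding-window counts follows from one property of the $k$-NN: a deletion has a bounded total effect on all other deletions. The in-degree bound gives this property on any sample space. Convergence of the correlations is a separate matter. It holds for multivariate data with a density and can fail for singular distributions.

\appendix

\section{Proofs for the lemmas and the theorem}
\label{app:proofs}

We use the Efron--Stein inequality \citep{es,steele}. For a square-integrable function $W$ of independent variables $X_1,\dots,X_N$, it states that
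\begin{equation}\label{eq:es}
\Var(W)\le\frac12\sum_l\ep\big(W-W^{(l)}\big)^2\le\sum_l\ep G_l^2.
\end{equation}
The second bound holds whenever $W-G_l$ does not depend on $X_l$, since then $\frac12\ep(W-W^{(l)})^2=\ep\,\Var(G_l\mid X_j,\,j\ne l)$.

\subsection{Proof of Lemma \ref{lem:delete}}

We may assume $l\in I$. For $a\in I$, let $\mathcal N_a$ consist of $a$ and its $k+1$ nearest neighbors in $I$. If $i\notin\mathcal N_a$, then $i\ne a$, and $a$ points to $i$ neither in $I$ nor in $I\setminus\{l\}$. So $\nabla_i\nabla_lh_a(I)=0$. By symmetry, this difference vanishes unless both $i$ and $l$ lie in $\mathcal N_a$. It is at most $2k$ in absolute value, and $|\mathcal N_a|\le k+2$. Hence
$$\sum_i|\nabla_i\nabla_lS_t(I)|\le 2k(k+2)(1+D),\qquad D=\#\{a\ne l:l\in\mathcal N_a\}.$$

To bound $D$, keep $l$ and keep each other index independently with probability $1/2$. An index $a$ counted by $D$ points to $l$ in the $k$-NN on the kept indices with probability at least $1/4$. Indeed, it suffices to keep $a$ and, if $l$ is its $(k+1)$th neighbor, to drop its first neighbor. The in-degree of $l$ never exceeds $C$, so $D/4\le C$. \qed

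\subsection{Proof of Lemma \ref{lem:clt}}

Assume $\ep W=0$ and put $\sigma^2=\Var(W)$. Let $\ep_i$ denote expectation given $X_1,\dots,X_i$. Since $W-G_i$ does not depend on $X_i$, the martingale differences of $W$ are
\begin{equation}\label{eq:xi}
\xi_i=\ep_iW-\ep_{i-1}W=\ep_iG_i-\ep_{i-1}G_i .
\end{equation}
They sum to $W$, satisfy $|\xi_i|\le2K$, and have mean zero given $(X_j)_{j\ne i}$. So for any continuous $g$,
$$\ep[Wg(W)]=\sum_i\ep\big[\xi_i\big(g(W)-g(W-G_i)\big)\big].$$
Let $T=\sum_i\xi_iG_i$ and $\psi(\theta)=\ep e^{\ii\theta W}$. Taking $g(x)=x$ gives $\ep T=\sigma^2$. Taking $g(x)=e^{\ii\theta x}$ and using $|1-e^{-\ii y}-\ii y|\le y^2/2$ gives
$$\big|\psi'(\theta)+\theta\,\ep[Te^{\ii\theta W}]\big|\le\theta^2NK^3.$$
Since $|\ep[Te^{\ii\theta W}]-\sigma^2\psi(\theta)|\le\sqrt{\Var(T)}$, we obtain
\begin{equation}\label{eq:ode}
\big|\psi(1)-e^{-\sigma^2/2}\big|=\Big|\int_0^1e^{\sigma^2(\theta^2-1)/2}\big(\psi'(\theta)+\sigma^2\theta\psi(\theta)\big)\,d\theta\Big|\le\tfrac12\sqrt{\Var(T)}+NK^3 .
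\end{equation}

It remains to bound $\Var(T)$. Fix $l$ and put $\alpha_i=|G_i-G_i^{(l)}|$, so that $\sum_i\alpha_i\le K$. Let $\ep'_j$ denote expectation given $X_1,\dots,X_j$ and $X_l'$. Replacing $X_l$ leaves $\ep_jG_i$ unchanged if $j<l$, and changes it by at most $\ep'_j\alpha_i$ if $j\ge l$. Therefore
$$|T-T^{(l)}|\le\sum_i|\xi_i|\alpha_i+K\sum_i|\xi_i-\xi_i^{(l)}|\le2K^2+K\sum_i\ep_i'\alpha_i+K\sum_i\ep'_{i-1}\alpha_i .$$
For either choice $\beta_i=\ep'_i\alpha_i$ or $\beta_i=\ep'_{i-1}\alpha_i$, the tower property gives
\begin{equation}\label{eq:garsia}
\ep\Big(\sum_i\beta_i\Big)^2\le2\sum_i\ep\Big[\beta_i\sum_{j\ge i}\beta_j\Big]=2\sum_i\ep\Big[\beta_i\sum_{j\ge i}\alpha_j\Big]\le2K\sum_i\ep\alpha_i\le2K^2 .
\end{equation}
Thus $T-T^{(l)}$ has $L^2$ norm at most $(2+2\sqrt2)K^2$. By \eqref{eq:es}, $\Var(T)\le16NK^4$, and \eqref{eq:ode} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:var}}

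The upper bound follows from \eqref{eq:es} and Lemma \ref{lem:delete}. The lower bound is the usual permutation calculation. Condition on the unordered set $\mathcal Y$ of observations in the window. The graph on $\mathcal Y$ is then fixed, and the observations after $t$ form a uniform random subset of size $uL+O(1)$.

For a pair $e$ of points, let $B_e$ indicate that the split separates them. Let $c_r=\Cov(B_e,B_{e'})$ when $|e\cap e'|=r$. With $\lambda=u(1-u)$, we have $c_2\to2\lambda-4\lambda^2$ and $c_1\to\lambda-4\lambda^2\ge0$. The sum of $B_e$ over all pairs is constant, so
$$c_2+2(L-2)c_1+\binom{L-2}{2}c_0=0,\qquad\text{whence}\qquad c_0=-\frac{4c_1}{L}+O(L^{-2}).$$

Let $P_r$ count the ordered pairs of directed edges with $r$ common endpoints, and let $D_i\le C$ be the in-degrees. Since $\sum_iD_i=kL$,
$$P_2\ge kL,\qquad P_1+2P_2=\sum_i(D_i+k)^2=4k^2L+\sum_i(D_i-k)^2,\qquad P_0=k^2L^2+O(L).$$
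Hence
\begin{equation}\label{eq:condvar}
\Var(S_L(z)\mid\mathcal Y)=\sum_{r=0}^2c_rP_r=(c_2-2c_1)P_2+c_1\sum_i(D_i-k)^2+O(1).
\end{equation}
This is at least $(4k\lambda^2-o(1))L$, uniformly in $\mathcal Y$. Taking expectations gives the lower bound. \qed

\subsection{Proof of Theorem \ref{thm:main}}

Write $S_L(z_j)=S_{t_j}(I_j)$. With a linear combination $W$ of the counts we associate the variables $G_i$ given by
\begin{equation}\label{eq:WG}
W=\sum_j\gamma_jS_{t_j}(I_j),\qquad G_i=\sum_j\gamma_j\nabla_iS_{t_j}(I_j).
\end{equation}
Then $W-G_i$ does not depend on $\bY_i$.

\medskip\noindent\textbf{(i) Joint normality.}
In the identity
\begin{equation}\label{eq:step}
\nabla_iS_t(I)=\nabla_i\nabla_lS_t(I)+\nabla_iS_t(I\setminus\{l\}),
\end{equation}
the last term does not depend on $\bY_l$. Applying Lemma \ref{lem:delete} before and after replacing $\bY_l$ shows that the hypotheses of Lemma \ref{lem:clt} hold with $K=2M\sum_j|\gamma_j|$ and $N=O(L)$. Take $\gamma_j=-b_j/\sqrt{\Var\,S_L(z_j)}$. Then $K=O(L^{-1/2})$ by Lemma \ref{lem:var}, and \eqref{eq:main} follows.

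A pointwise limit of $\rho_L$ is nonnegative definite, so it is the covariance of a centered Gaussian field. L\'evy's continuity theorem then gives convergence to that field. Conversely, if $Z_L(z)+Z_L(z')$ converges in distribution, then $\exp(-1-\rho_L(z,z'))$ converges by \eqref{eq:main}, and so does $\rho_L(z,z')\in[-1,1]$.

\medskip\noindent\textbf{(ii) Subsequences.}
By Lemma \ref{lem:var}, here and in (iii) it suffices to obtain the convergence of $\Gamma_L(z,z')=\Cov(S_L(z),S_L(z'))/L$.

Take $W=S_t(n_L)-S_{t'}(n'_L)$ and $m=|t-t'|+|n-n'|$. At most $m$ deletions reduce each window to a common set on which the two splits agree. Using \eqref{eq:step} for each deletion gives $\sum_i|G_i|\le2Mm$. Also $|G_i|\le2M$, so $\Var(W)\le4M^2m$ by \eqref{eq:es}. That is,
$$\Var\big(S_L(z)-S_L(z')\big)/L\le4M^2\big(|v-v'|+|w-w'|+2/L\big).$$
Since $|\Gamma_L|\le M^2$, a diagonal subsequence converges at all pairs of rational points. The displayed bound and the Cauchy--Schwarz inequality extend the convergence to all pairs.

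\medskip\noindent\textbf{(iii) Densities.}
Let $f$ be the density, and hold the $\gamma_j$ in \eqref{eq:WG} fixed, so that the $G_i$ are uniformly bounded. By polarization, it suffices to show that $\Var(W)/L=L^{-1}\sum_i\ep\xi_i^2$ has a limit free of $f$, with $\xi_i$ as in \eqref{eq:xi}. By bounded convergence, we need only show this for $\ep\xi_i^2$ when $i=\lceil sL\rceil$ and $s>0$ differs from all the numbers $w_j-1,v_j,w_j$.

Let $\bY'$ be an independent copy of the sequence, and put
$$H_L(x,x')=\ep\big[G_i(\bY_{<i},x,\bY_{>i})\,G_i(\bY_{<i},x',\bY'_{>i})\big].$$
By \eqref{eq:xi},
$$\ep\xi_i^2=\ep(\ep_iG_i)^2-\ep(\ep_{i-1}G_i)^2=\ep H_L(\bY_1,\bY_1)-\ep H_L(\bY_1,\bY_2).$$
Under $F_0$, almost every $x$ is a Lebesgue point of $f$ with $f(x)>0$ at which, for all $L$, the bound on $G_i$ holds almost surely given $\bY_i=x$. We show that $H_L(x,x')$ converges for any two such points, equal or not. The idea is that the sample looks Poisson near $x$ and that $G_i$ sees only nearby points.

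The numbers $s,w_j-1,v_j,w_j$ cut the time axis into intervals. Classify the variables $\bY_l$ and $\bY_l'$ appearing in $H_L$ by the interval containing $l/L$ and by the sequence they come from. Rescale space by $y\mapsto(Lf(x))^{1/d}(y-x)$. Since $x$ is a Lebesgue point, $L$ times the density of a rescaled observation tends to $1$ in $L^1$ on every ball. For a class of size $cL+O(1)$, the number of points in a fixed ball is thus asymptotically Poisson, and their locations are independent and asymptotically uniform. So, on that ball, the classes converge in total variation to independent Poisson processes with intensities $c$. If $x'\ne x$, the corresponding neighborhoods of $x$ and $x'$ are eventually disjoint, and the convergence holds jointly with independent limits.

Cover the unit sphere by finitely many nonempty relatively open sets of diameter less than $1$, and consider the cones they generate. If $y,y'$ lie in one cone and $0<\|y'\|\le\|y\|$, then
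$$\|y-y'\|\le\|y\|-\|y'\|+\|y'\|\,\Big\|\frac y{\|y\|}-\frac{y'}{\|y'\|}\Big\|<\|y\| .$$
Suppose that every window containing $i$ has, in every cone, $k+1$ other points within distance $r$ of the origin. Then no point beyond distance $r$ points to $i$. A point within distance $r$ has its $k$ nearest neighbors in the ball of radius $3r$, whether or not $i$ is deleted. So on this event $G_i$ is a function of the classified points in that ball, and the function is the same for all large $L$.

Let $\Omega_r$ be the event that this holds for both factors in $H_L$. By convergence in total variation, the contribution of $\Omega_r$ to $H_L(x,x')$ converges as $L\to\infty$. The limiting probability of $\Omega_r$ tends to $1$ as $r\to\infty$, and both factors are bounded. Hence $H_L(x,x')$ converges. Its limit depends on $f$, $x$ and $x'$ only through whether $x=x'$, and bounded convergence finishes the proof. \qed

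\section{Proof of Proposition \ref{prop:example}}
\label{app:example}

We choose $F_0$ at random so that the gaps between ordered observations are exchangeable, an idea related to the renewal processes of \citet{kingman}. Let $r_m=(m!)^2$, and let $\Pi=(\Pi_m)_{m\ge1}$ be independent Poisson processes on $\mathbb R$ with rates $r_m$. Put
$$\varphi(u)=\sum_{m\ge1}r_m^{-2}\,\Pi_m((0,u]),\qquad \bY_i=\varphi(U_i),$$
where the $U_i$ are uniform on $(0,1)$ and independent of each other and of $\Pi$. Almost surely $\varphi$ is finite and strictly increasing. Given $\Pi$, the $\bY_i$ are therefore independent with a continuous distribution $F_0$. On the line with $k=1$, Condition \ref{cond} holds with $C=2$.

\medskip\noindent\textbf{(a) The neighbor frequencies converge.}
Uniform spacings are exchangeable, and $\varphi$ has stationary independent increments. So, without conditioning on $\Pi$, the gaps $g_1,\dots,g_{L-1}$ between the ordered values of $\bY_1,\dots,\bY_L$ are exchangeable. They are almost surely distinct, so their ranks form a uniform random permutation. As in \citet{bc}, up to bounded end terms,
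$$L\hat p_L=2\,\#\{j:g_j<g_{j-1},\ g_j<g_{j+1}\},\qquad L\hat q_L=2\,\#\{j:g_j<g_{j-1},\ g_{j+1}<g_{j+2}\}.$$
The events counted are $3$-dependent, with probabilities $1/3$ and $1/4$. The counts thus have fourth central moments $O(L^2)$. By the Borel--Cantelli lemma, $(\hat p_L,\hat q_L)\to(2/3,1/2)$ almost surely, and hence also conditionally on almost every $\Pi$.

\medskip\noindent\textbf{(b) The influence of one observation oscillates.}
Let $D\in\{0,1,2\}$ be the in-degree of $\bY_1$ among $L$ observations. Since $\ep[D\mid\Pi]=1$, the variance of $\ep[D\mid\bY_1]$ under $F_0$ is
$$\eta_L=\ep\big[(\ep[D\mid U_1,\Pi]-1)^2\mid\Pi\big]\le1 .$$
Given $U_1$, the first two spacings on each side of $U_1$, multiplied by $L$, converge in law to four independent standard exponentials. When these spacings exist, $D$ is the number of sides on which the first gap is smaller than the second.

Let $m\to\infty$ with $L=r_m/m$ or $L=r_m$. With probability tending to $1$, no $\Pi_j$ with $j<m$ meets the four spacings. The terms with $j>m$ contribute $o(1/r_m)$ per unit length in mean. So the terms with $j\ne m$ contribute $o_P(1/(Lr_m))$ to each of the four gaps.

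If $L=r_m/m$, the law of large numbers for $\Pi_m$ shows that each gap is $(1+o_P(1))/r_m$ times its spacing. With probability tending to $1$, $D$ then equals the in-degree of $U_1$ among the $U_i$. The mean of that in-degree given $(U_1,\Pi)$ tends to $1$. Hence $\ep\eta_L\to0$ along this sequence.

If $L=r_m$, choose $\kappa>1$ so that, with limiting probability at least $0.9$, the two nearest $U_i$ on each side of $U_1$ are at distances between $1/(\kappa L)$ and $\kappa/L$. Let $\Omega$ be the event that $\Pi_m$ has exactly two points within $\kappa/L$ of $U_1$, one on each side and both within $1/(\kappa L)$. It has probability $p_0=\kappa^{-2}e^{-2\kappa}$. By stationarity, it is independent of the $U_i$ and the other $\Pi_j$. When both events occur, the first gaps are at least $r_m^{-2}$ and the second gaps are $o_P(r_m^{-2})$. So $\ep[D\mid\Omega]\le0.2+o(1)$. Since $\Omega$ is determined by $(U_1,\Pi)$, Jensen's inequality gives $\ep\eta_L\ge p_0/2$ for large $m$.

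By Fatou's lemma applied to $\eta_L$ and $1-\eta_L$, we have $\liminf\eta_L=0$ almost surely and $\limsup\eta_L>0$ with positive probability. Fix a realization of $\Pi$ with these two properties and the one in (a). This fixes $F_0$.

\medskip\noindent\textbf{(c) A correlation oscillates.}
Let $0<\delta<1/4$, $z=(7/4,\,2)$ and $z'=(9/4-\delta,\,3-\delta)$. Each window is split in the ratio $1:3$. Their overlap $V$ has size $\delta L+O(1)$ and lies in the shorter part of each. Given $\bY_i$ with $i\in V$ and the other observations of a window as an unordered set, an edge at $i$ crosses the split with a fixed probability tending to $3/4$. Any other edge does so with a fixed probability tending to $3/8$. So for either count $S$, with $D_i$ the in-degree of $i$,
\begin{equation}\label{eq:proj}
\ep[S\mid\bY_i]=\text{constant}+(3/8+o(1))\,\ep[D_i\mid\bY_i].
\end{equation}

Take the Hoeffding decompositions $Z_L(z)=\sum_QZ_Q$ and $Z_L(z')=\sum_QZ'_Q$ \citep[see][]{es}. Here $Z_Q$ is a function of $(\bY_i)_{i\in Q}$, terms with different $Q$ are orthogonal, and $Z_{\{i\}}=\ep[Z_L(z)\mid\bY_i]$. Then
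$$\rho_L(z,z')=\sum_{\emptyset\ne Q\subset V}\ep Z_QZ'_Q.$$
By \eqref{eq:proj} and Lemma \ref{lem:var}, the terms with $|Q|=1$ sum to a value between $c\delta\eta_L-o(1)$ and $\delta\eta_L+o(1)$, where $c=9/(64M^2)$.

For $Q$ inside the shorter part of the first window, $\ep Z_Q^2$ depends only on $|Q|$. Among such sets of any given size at least $2$, a fraction at most $16\delta^2+o(1)$ lie in $V$. The same holds for the second window. Since $\sum_Q\ep Z_Q^2=\sum_Q\ep(Z'_Q)^2=1$, the Cauchy--Schwarz inequality bounds the sum of the terms with $|Q|\ge2$ by $16\delta^2+o(1)$ in absolute value. Therefore
$$\liminf\rho_L(z,z')\le16\delta^2,\qquad\limsup\rho_L(z,z')\ge c\delta\limsup\eta_L-16\delta^2 .$$
For small $\delta$, the second bound exceeds the first. So $\rho_L(z,z')$ does not converge, and by \eqref{eq:main} neither does the law of $(Z_L(z),Z_L(z'))$. \qed

\end{document}
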